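# Checking an ε-Subgradient of a Submodular Set Function with O(1/ε) Random Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** — Let $x$ be a subgradient of a known submodular function $f$, and let $\tilde f$ be an unknown submodular function that can be evaluated exactly. We ask how many values of $\tilde f$ must be compared with those of $f$ before we may conclude that $x$ is nearly a subgradient of $\tilde f$. For functions on all subsets of a finite set $E$, we show that $O(1/\varepsilon)$ comparisons at random sets suffice, whatever the size of $E$. The error is $\varepsilon\,\omega(f)$, where $\omega(f)\le 3\max|f|$ measures how far $f$ is from being modular. The order $1/\varepsilon$ is best possible for $1/|E|\le\varepsilon<1/2$, while a deterministic procedure always needs $|E|$ comparisons. On the lattice of ideals of a partially ordered set of height $h$, $O(h/\varepsilon)$ comparisons suffice and $h/3$ are necessary. We apply the result to Fenchel's duality theorem and to constrained submodular programs. Only evaluations of $\tilde f$ are counted.

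## 1. Introduction

Let $E$ be a set of $n$ elements and let $\mathcal D\subseteq 2^E$ be closed under union and intersection. A real function $f$ on $\mathcal D$ is *submodular* if
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad(A,B\in\mathcal D).$$
For $x\in\mathbb R^E$ write $x(B)=\sum_{e\in B}x(e)$. For $\eta\ge0$ and $A\in\mathcal D$, let $\partial_\eta f(A)$ be the set of vectors $x$ such that
$$f(B)-f(A)\ge x(B)-x(A)-\eta\qquad(B\in\mathcal D).\tag{1.1}$$
The members of $\partial f(A)=\partial_0f(A)$ are the *subgradients* introduced by Fujishige [10]. He used them to express the optimality conditions of submodular programs, in analogy with convex programs.

We carry this analogy one step further. Two convex functions that agree on a measurable set have the same gradient at almost every point of that set. Do two submodular functions that agree on most sets have nearly the same subgradients? One might expect "most" to depend on $n$, since a subgradient has $n$ components and each is a difference of values at neighboring sets.

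For $\mathcal D=2^E$ we show that it does not depend on $n$. Given $x\in\partial f(A)$ and $0<\varepsilon\le1$, there is a probability distribution on $\mathcal D$ with the following property. Every submodular $\tilde f$ that equals $f$ with probability at least $1-2^{-16}\varepsilon$ satisfies $x\in\partial_{\varepsilon\omega(f)}\tilde f(A)$. Here $\omega(f)$ is half the $\ell_1$-diameter of the base polytope of $f$, and no bound on $\tilde f$ is assumed. For the lattice of ideals of a partially ordered set of height $h$, the same holds with $2^{-16}\varepsilon/h$ in place of $2^{-16}\varepsilon$ (Theorem 4.3). The dependence on $\varepsilon$ is optimal for $h=1$ and $1/n\le\varepsilon<1/2$, and some dependence on $h$ is unavoidable (Theorem 4.4).

The classical proof that a set is a minimizer, due to Edmonds [7] and Cunningham [6], uses $O(n^2)$ values. Chakrabarty, Lee, Sidford and Wong [5, Appendix D] discussed whether approximate minimality has shorter proofs. For functions with values in $[-1,1]$, the algorithm of Axelrod, Liu and Sidford [2] finds an $\varepsilon$-approximate minimizer with $\tilde O(n/\varepsilon^2)$ evaluations. Linear lower bounds for exact deterministic minimization are given in [11]. All the published upper bounds that we know of, for finding or for checking a minimizer, grow at least linearly with $n$.

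The quantity we study is a randomized certificate complexity in the sense of Aaronson [1]. The closest result for convex functions is the exploratory distribution of Bubeck and Eldan [4]. It detects deviations of a prescribed size, and its bounds are polynomial in the dimension. We assume throughout that $\tilde f$ is submodular; testing this assumption is a different problem [15], [16].

Section 3 shows that the Shapley value of a submodular function is stable when a small fraction of the values are changed. Section 4 builds an approximate dual solution from Shapley values of minors and proves the main theorem. Section 5 treats submodular programs.

## 2. Preliminaries

As in [10, Section 5.1], we take $\mathcal D$ to be the lattice of ideals (down-sets) of a partially ordered set $\mathcal P=(E,\preceq)$. The *height* $h$ is the largest number of elements in a chain of $\mathcal P$, so $\mathcal D=2^E$ exactly when $h=1$. Except in Section 3, all set functions vanish at $\emptyset$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation, and $a^\pm=\max(\pm a,0)$. For two functions $f,\tilde f$ we put
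$$Z=\{X\mid \tilde f(X)\ne f(X)\}.$$

Let $I=[B,B']=\{X\in\mathcal D\mid B\subseteq X\subseteq B'\}$ be an interval of $\mathcal D$. A maximal chain of $I$ adds the elements of $B'-B$ one at a time. Its *greedy vector* $y\in\mathbb R^E$ has $y(e)=f(C\cup\{e\})-f(C)$ if $e$ is added to $C$, and vanishes outside $B'-B$. Let $Q_I(f)$ be the convex hull of the greedy vectors, and put
$$\omega_I(f)=\tfrac12\max\{\|y-y'\|_1\mid y,y'\in Q_I(f)\}.\tag{2.1}$$
We omit the subscript when $I=\mathcal D$. Adding a modular function to $f$ does not change $\omega_I(f)$. Since $(y-y')(E)=0$, we have $|(y-y')(R)|\le\omega_I(f)$ for all $y,y'\in Q_I(f)$ and $R\subseteq E$.

The first two propositions are standard properties of greedy vectors (see [7], [17]).

**Proposition 2.1:** Let $f$ be submodular on $\mathcal D$.

(a) For $I=[B,B']$, $y\in Q_I(f)$ and $R\in\mathcal D$,
$$y(E)=f(B')-f(B),\qquad y(R)\le f(R\cap B')-f(R\cap B).$$

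(b) Let $B_0\subseteq\dots\subseteq B_m$ be members of $\mathcal D$, and put $I_i=[B_{i-1},B_i]$ and $I=[B_0,B_m]$. Then
$$\sum_iQ_{I_i}(f)\subseteq Q_I(f),\qquad\sum_i\omega_{I_i}(f)\le\omega_I(f).$$
In particular, $\omega_I(f)$ does not decrease when $I$ is enlarged.

**Proposition 2.2:** If $f$ is submodular on $2^E$, then $Q(f)$ is the base polytope of $f$ and
$$\omega(f)=\max\{f(X)+f(E-X)-f(E)\mid X\subseteq E\}\le3\max|f|.$$
Moreover, $0\le f(X)-y(X)\le\omega(f)$ for all $y\in Q(f)$ and $X\subseteq E$.

For a function $u$ on $2^N$ put $u_e(X)=u(X\cup\{e\})-u(X-\{e\})$. If $u$ is submodular, then $u_e$ is nonincreasing. The *Shapley value* $\mathrm{Sh}(u)$ is the mean of the greedy vectors of the $|N|!$ maximal chains. Let $X_t$ denote a random subset of $N$ that contains each element independently with probability $t$.

**Proposition 2.3** ([14]): In a uniformly random maximal chain of $2^N$, the set to which $e$ is added is distributed as $X_t-\{e\}$ with $t$ uniform in $[0,1]$. For every function $u$ on $2^N$,
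$$\mathrm{Sh}(u)(e)=\int_0^1\mathbb E\,u_e(X_t)\,dt,\qquad\frac d{dt}\mathbb E\,u(X_t)=\sum_{e\in N}\mathbb E\,u_e(X_t).$$

**Proposition 2.4** ([8]): A nonnegative submodular function $u$ on $2^N$ satisfies $\mathbb E\,u(X_{1/2})\ge\frac14\max u$.

**Proposition 2.5** ([12]): Let $O\subseteq\mathbb R^E$ be nonempty, compact and convex, and let $y:O\to\mathbb R^E$ be continuous. Then some $z\in O$ satisfies $\langle y(z),z'-z\rangle\ge0$ for all $z'\in O$.

The conjugates of a submodular $f$ and a supermodular $g$ are
$$f^*(x)=\max_{B\in\mathcal D}\{x(B)-f(B)\},\qquad g^*(x)=\min_{B\in\mathcal D}\{x(B)-g(B)\}.$$
The following facts are used only in Section 5.

**Proposition 2.6:** Let $f$ be submodular on $\mathcal D$.

(a) ([10, Theorem 3.4]) For supermodular $g$ on $\mathcal D$, $\min(f-g)=\max(g^*-f^*)$.

(b) ([10, Theorem 5.4]) If $A$ minimizes $f$ over a sublattice $\mathcal D_0$ of $\mathcal D$ containing $\emptyset$, then some $x\in\partial f(A)$ satisfies $x(B)\ge x(A)$ for all $B\in\mathcal D_0$.

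(c) ([9]) If $\mathcal D=2^E$ and $w$ is a positive vector, there is a base $\hat x$ such that $\hat x(T_\alpha)=f(T_\alpha)$ for all real $\alpha$, where $T_\alpha=\{e\mid\hat x(e)\le\alpha w(e)\}$.

Part (c) is stated in [9] for monotone $f$. The general case follows by adding a multiple of $w$ to $f$.

## 3. Shapley Values of Submodular Functions That Agree on Most Sets

We first consider functions on a Boolean lattice $2^N$, which need not vanish at $\emptyset$. The following lemma rests on the familiar bound for the $\ell_1$-norm of a greedy vector (cf. [5, Lemma 5]).

**Lemma 3.1:** Let $u$ be submodular on $2^N$, with $u(\emptyset)=u(N)=0$ and $u\le m$. Then
$$\sum_e\int_0^1\mathbb E|u_e(X_t)|\,dt\le2m,\qquad\sum_e\mathbb E|u_e(X_{1/2})|\le4m.\tag{3.1}$$

(Proof) A greedy vector $y$ has $y(N)=0$ and $y(X)\le m$ for all $X$, so $\|y\|_1\le2m$. Averaging over maximal chains gives the first inequality, by Proposition 2.3.

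As $t$ increases, $\mathbb E\,u_e(X_t)^+$ does not increase and $\mathbb E\,u_e(X_t)^-$ does not decrease. Hence
$$\mathbb E|u_e(X_{1/2})|\le2\int_0^{1/2}\mathbb E\,u_e(X_t)^+dt+2\int_{1/2}^1\mathbb E\,u_e(X_t)^-dt,$$
and the second inequality follows from the first. Q.E.D.

Let $f$ and $\tilde f$ be submodular on $2^N$, and put $\omega=\omega(f)$. By Proposition 2.2 we can subtract from both functions a constant and a greedy vector of $f$ so that
$$f(\emptyset)=f(N)=0,\qquad0\le f\le\omega.\tag{3.2}$$
This changes none of $Z$, $\omega$, $\tilde f-f$ and $\mathrm{Sh}(\tilde f)-\mathrm{Sh}(f)$.

Call a pair $(X,e)$ *bad* if $X\cup\{e\}\in Z$ or $X-\{e\}\in Z$. If the pair is not bad, then $\tilde f_e(X)=f_e(X)$. Put $\beta=\mathbb P(X_{1/2}\in Z)$. For every $e\in N$,
$$\mathbb P\big((X_{1/2},e)\text{ is bad}\big)\le2\beta.\tag{3.3}$$
Thus a single uniform distribution serves all the elements $e$ at once.

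**Lemma 3.2:** Suppose that (3.2) holds, $\emptyset,N\notin Z$ and $\beta\le1/16$. Then $\tilde f\le16\omega$ and $|\tilde f-f|\le16\omega$.

(Proof) Let $\ell$ be a greedy vector of $\tilde f$, and put $u=\tilde f-\ell$ and $m=\max u$. Then $\ell(N)=0$, $u\ge0$ and $u(\emptyset)=u(N)=0$.

Write $X=X_{1/2}$. With probability at least $1-2\beta$, neither $X$ nor $N-X$ belongs to $Z$. In that case, by Proposition 2.2,
$$u(X)+u(N-X)=f(X)+f(N-X)\le\omega.$$
Proposition 2.4 now gives $m/2\le\omega+4\beta m$, and hence $m\le4\omega$.

If $(X,e)$ is not bad, then $\ell(e)=f_e(X)-u_e(X)$. By (3.3),
$$\tfrac78|\ell(e)|\le\mathbb E|f_e(X)|+\mathbb E|u_e(X)|.$$
Summing over $e$ and using (3.1), we get $\frac78\|\ell\|_1\le4\omega+16\omega$, so $\|\ell\|_1\le24\omega$. Since $\ell(N)=0$, the value of $\ell$ on any set is at most $12\omega$ in absolute value. Therefore $-12\omega\le\tilde f\le16\omega$, and the lemma follows from (3.2). Q.E.D.

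A rare disagreement may still carry a large marginal value. To control this we write a sparse random set as the intersection of two independent denser ones, a device familiar from the theory of thresholds [3].

**Theorem 3.3:** For every submodular $f$ on $2^N$ there is a probability distribution $\rho$ on $2^N$ with the following property. If $\tilde f$ is submodular and $\rho(Z)\le1/64$, then $\emptyset,N\notin Z$ and
$$\max|\tilde f-f|\le16\,\omega(f),\qquad\|\mathrm{Sh}(\tilde f)-\mathrm{Sh}(f)\|_1\le640\,\rho(Z)\,\omega(f).\tag{3.4}$$

(Proof) We may assume (3.2). Let $X$ be distributed as $X_{1/2}$. Independently, choose $s$ uniformly in $[0,1]$ and let $X'$ be distributed as $X_s$. Then $Y=X\cap X'$ is distributed as $X_{s/2}$. Define a measure $\sigma$ on $2^N$ by
$$\sigma(\mathcal T)=\sum_e\mathbb E\Big[\big(|f_e(Y)|+|f_e(X)|\big)\big(\mathbf 1[Y\cup\{e\}\in\mathcal T]+\mathbf 1[Y-\{e\}\in\mathcal T]\big)\Big].\tag{3.5}$$
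By (3.1), each of $\sum_e\mathbb E|f_e(Y)|$ and $\sum_e\mathbb E|f_e(X)|$ is at most $4\omega$. So $\sigma$ has total mass at most $16\omega$.

The function $X\mapsto f(N-X)$ is also submodular and satisfies (3.2). Let $\sigma'$ be the measure (3.5) for this function, carried back by complementation. Choose a probability distribution $\pi$ with $\sigma+\sigma'\le32\omega\,\pi$. Let $\rho$ be the average of four distributions: the point masses at $\emptyset$ and at $N$, the uniform distribution, and $\pi$. It depends only on $f$.

Suppose that $\rho(Z)\le1/64$. Then
$$\emptyset,N\notin Z,\qquad\beta+\pi(Z)\le4\rho(Z)\le1/16.$$
Lemma 3.2 applies and gives the first inequality of (3.4).

Put $d=\tilde f-f$. We claim that
$$d_e(Y)^-\le\mathbf 1[(Y,e)\text{ is bad}]\,\big(|f_e(Y)|+|f_e(X)|\big)+\mathbf 1[(X,e)\text{ is bad}]\,|\tilde f_e(X')|.\tag{3.6}$$
If $(Y,e)$ is not bad, the left side is zero. If $(Y,e)$ is bad and $(X,e)$ is not, use $\tilde f_e(Y)\ge\tilde f_e(X)=f_e(X)$. If both are bad, use $\tilde f_e(Y)\ge\tilde f_e(X')$. This proves (3.6).

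By Lemmas 3.1 and 3.2, $\sum_e\mathbb E|\tilde f_e(X')|\le32\omega$. Since $X$ and $X'$ are independent, (3.3) and (3.6) yield
$$2\sum_e\int_0^{1/2}\mathbb E\,d_e(X_t)^-dt=\sum_e\mathbb E\,d_e(Y)^-\le\sigma(Z)+64\beta\omega.\tag{3.7}$$
By Proposition 2.3 and Lemma 3.2,
$$\sum_e\int_0^{1/2}\mathbb E\,d_e(X_t)\,dt=\mathbb E\,d(X_{1/2})\le16\beta\omega.\tag{3.8}$$
Since $|a|=a+2a^-$, adding (3.7) and (3.8) gives
$$\sum_e\int_0^{1/2}\mathbb E|d_e(X_t)|\,dt\le\sigma(Z)+80\beta\omega.$$
By complementation, the integral over $[1/2,1]$ obeys the same bound with $\sigma'$ in place of $\sigma$. Consequently,
$$\|\mathrm{Sh}(\tilde f)-\mathrm{Sh}(f)\|_1\le32\omega\,\pi(Z)+160\beta\omega\le640\,\rho(Z)\,\omega.$$
Q.E.D.

We now return to the lattice $\mathcal D$ of height $h$.

**Corollary 3.4:** Let $f$ be submodular on $\mathcal D$ and let $I=[B,B']$ be an interval. There are a vector $s_I\in Q_I(f)$ and a measure $\mu_I$ on $I$ of total mass $h$ with the following property. If $\tilde f$ is submodular on $\mathcal D$ and $\mu_I(Z)\le1/64$, then
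$$\tilde f(R\cap B')-\tilde f(R\cap B)\ge s_I(R)-320\,\mu_I(Z)\,\omega_I(f)\qquad(R\in\mathcal D).\tag{3.9}$$

(Proof) For $j=0,\dots,h$, let $G_j$ be the set of elements $e$ such that every chain of $\mathcal P$ with top element $e$ has at most $j$ elements. Put $B^j=B\cup(B'\cap G_j)$, so that $B^0=B$ and $B^h=B'$. All the strict predecessors of an element of $B^j-B^{j-1}$ lie in $B^{j-1}$. Hence each interval $[B^{j-1},B^j]$ is Boolean.

Let $s_I$ and $\tilde s_I$ be the sums of the Shapley values of $f$ and $\tilde f$ on these $h$ intervals. Let $\mu_I$ be the sum of the $h$ distributions given by Theorem 3.3.

If $\mu_I(Z)\le1/64$, that theorem applies to each of the intervals. With Proposition 2.1(b) it gives
$$(\tilde s_I-s_I)(E)=0,\qquad\|\tilde s_I-s_I\|_1\le640\,\mu_I(Z)\,\omega_I(f).$$
Thus $\tilde s_I(R)\ge s_I(R)-320\,\mu_I(Z)\,\omega_I(f)$. Now apply Proposition 2.1(a) to $\tilde s_I\in Q_I(\tilde f)$. Q.E.D.

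## 4. Checking Subgradients of Submodular Functions

Let $f$ be submodular on $\mathcal D$, put $\omega=\omega(f)$, and fix $s_I$ and $\mu_I$ for every interval $I$.

Let $K$ be a positive integer, and let
$$O=\{z\in[0,1]^E\mid z(e)\ge z(e')\text{ whenever }e\preceq e'\}.$$
For $z\in O$ and real $t$ put
$$C_t=\{e\mid K(1-z(e))<t\}.\tag{4.1}$$
These sets belong to $\mathcal D$ and increase with $t$. They are empty for $t\le0$ and equal to $E$ for $t>K$.

For $i=0,\dots,K+1$ choose $t_i$ uniformly in $(i-1,i)$, independently, and put $B_i=C_{t_i}$. Then $\emptyset=B_0\subseteq\dots\subseteq B_{K+1}=E$. Define
$$I_i=[B_{i-1},B_i],\qquad y(z)=\mathbb E\sum_{i=1}^{K+1}s_{I_i}.\tag{4.2}$$

**Lemma 4.1:** There is a point $z\in O$ such that
$$y(z)(R)\ge\min f-2\omega/K\qquad(R\in\mathcal D).$$

(Proof) For the same thresholds $t_i$, the chains defined by $z$ and $z'$ differ with probability at most $K\|z-z'\|_1$. Hence $y$ is continuous on $O$. Choose $z$ by Proposition 2.5 and write $y=y(z)$. The characteristic vector $\chi_R$ of any $R\in\mathcal D$ lies in $O$, so
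$$y(R)\ge\langle y,z\rangle.\tag{4.3}$$

Put
$$S=\sum_{i=1}^{K+1}s_{I_i},\qquad\hat z=\frac1K\sum_{i=1}^K\chi_{B_i}.$$
By Proposition 2.1, $S\in Q(f)$ and $S(B_i)=f(B_i)$ for all $i$. Hence $y\in Q(f)$ and $\langle S,\hat z\rangle\ge\min f$.

By (4.1), $\mathbb E\hat z=z$. For each $e$, at most one of the events $e\in B_i$ has probability strictly between $0$ and $1$. So $\|\hat z-z\|_\infty\le1/K$ almost surely. It follows that
$$\langle y,z\rangle=\mathbb E\langle S,\hat z\rangle+\mathbb E\langle S-y,z-\hat z\rangle\ge\min f-2\omega/K.$$
Together with (4.3), this proves the lemma. Q.E.D.

Corollary 3.4 may fail for some of the random intervals $I_i$. Discarding a whole chain for one failure would cost a further factor $K$. The next lemma replaces only the links near a failure.

**Lemma 4.2:** Let $B_0,\dots,B_m$ be independent random variables, each with finitely many values. For $i=1,\dots,m$, let $F_i$ be a set of pairs with
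$$p_i=\mathbb P((B_{i-1},B_i)\in F_i)\le1/16,$$
and put $p_i=0$ for all other integers $i$. Then there are random variables $B'_0,\dots,B'_m$ on the same probability space, with $B'_i$ taking only possible values of $B_i$, such that for $i=1,\dots,m$,
$$(B'_{i-1},B'_i)\notin F_i,\qquad\mathbb P\big((B'_{i-1},B'_i)\ne(B_{i-1},B_i)\big)\le5\sum_{|k-i|\le2}p_k.\tag{4.4}$$

(Proof) Conditions that involve an index out of range are understood to be void. Call a possible value $b$ of $B_i$ *safe* if
$$\mathbb P((B_{i-1},b)\in F_i)\le\tfrac14\quad\text{and}\quad\mathbb P((b,B_{i+1})\in F_{i+1})\le\tfrac14.$$
By independence and Markov's inequality, $B_i$ is unsafe with probability at most $4(p_i+p_{i+1})\le1/2$. In particular, safe values exist.

For even $i$, let $B'_i=B_i$ if $B_i$ is safe, and let $B'_i$ be a fixed safe value otherwise.

For odd $j$, the values $B'_{j-1}$ and $B'_{j+1}$ are safe. So some possible value $b$ of $B_j$ satisfies $(B'_{j-1},b)\notin F_j$ and $(b,B'_{j+1})\notin F_{j+1}$. Let $B'_j$ be such a value, equal to $B_j$ whenever $B_j$ is one. The first assertion of (4.4) then holds.

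For odd $j$, none of $B_{j-1},B_j,B_{j+1}$ is changed unless $B_{j-1}$ or $B_{j+1}$ is unsafe, or $(B_{j-1},B_j)\in F_j$, or $(B_j,B_{j+1})\in F_{j+1}$. This has probability at most $5(p_{j-1}+p_j+p_{j+1}+p_{j+2})$. Taking $j$ to be the odd member of $\{i-1,i\}$ gives the second assertion. Q.E.D.

We come to the main theorem.

**Theorem 4.3:** Let $\mathcal D$ be the lattice of ideals of a partially ordered set of height $h$. Let $f$ be submodular on $\mathcal D$, $x\in\partial f(A)$ and $0<\varepsilon\le1$. There is a probability distribution $\rho$ on $\mathcal D$ such that every submodular function $\tilde f$ on $\mathcal D$ with
$$\rho(\{X\mid\tilde f(X)\ne f(X)\})\le2^{-16}\,\varepsilon/h\tag{4.5}$$
satisfies
$$\tilde f(A)=f(A),\qquad x\in\partial_{\varepsilon\omega(f)}\tilde f(A).\tag{4.6}$$
In particular, $f^*(x)\le\tilde f^*(x)\le f^*(x)+\varepsilon\omega(f)$.

(Proof) Subtracting $x$ from both functions, we may assume that $x=0$ and $f(A)=\min f$. Put $K=\lceil27/\varepsilon\rceil$, and fix $z$ and $y=y(z)$ as in Lemma 4.1. The indices $i$ and $k$ below run from $1$ to $K+1$.

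*The distribution.* Every possible value of $I_i$ is contained in $[C_{i-2},C_i]$. Put
$$\omega_i=\omega_{[C_{i-2},C_i]}(f),\qquad W_k=\sum_{|i-k|\le2}\omega_i.$$
Applying Proposition 2.1(b) to odd and even $i$ separately gives $\sum_i\omega_i\le2\omega$. Hence $\sum_kW_k\le10\omega$.

Let $\lambda_k=1+KW_k/(10\omega)$, with $\lambda_k=1$ if $\omega=0$. Let $\delta_A$ be the point mass at $A$, and define
$$\nu=\delta_A+\sum_k\lambda_k\,\mathbb E\,\mu_{I_k}.\tag{4.7}$$
The total mass of $\nu$ is at most $(2K+2)h\le58h/\varepsilon$. Let $\rho$ be $\nu$ divided by its total mass.

Suppose that (4.5) holds. Then $\nu(Z)\le2^{-10}$, so $A\notin Z$. Moreover, the numbers $\gamma_k=\mathbb E\,\mu_{I_k}(Z)$ satisfy
$$\gamma_k\le2^{-10},\qquad\sum_kW_k\gamma_k\le2^{-10}\cdot10\omega/K.\tag{4.8}$$

*A chain on which Corollary 3.4 applies.* Let $F_i$ consist of the possible values $(B,B')$ of $(B_{i-1},B_i)$ with $\mu_{[B,B']}(Z)>1/64$. By Markov's inequality, $p_i\le64\gamma_i\le1/16$.

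Take $B'_0,\dots,B'_{K+1}$ from Lemma 4.2. Since $C_{i-1}\subseteq B'_i\subseteq C_i$, these sets form a chain from $\emptyset$ to $E$. Every interval $I'_i=[B'_{i-1},B'_i]$ satisfies $\mu_{I'_i}(Z)\le1/64$.

*The estimate.* Fix $R\in\mathcal D$. Let $\ell$ be the greedy vector of $f$ for a maximal chain of $\mathcal D$ that contains all the sets $C_t$. For a possible value $I=[B,B']$ of $I_i$, let $\ell_I$ agree with $\ell$ on $B'-B$ and vanish elsewhere. Then $\ell_I\in Q_I(f)$, so
$$|(s_I-\ell_I)(R)|\le\omega_I(f)\le\omega_i.$$
Therefore the quantity
$$\psi_i(I)=(s_I-\ell_I)(R)-320\,\omega_i\min\{\mu_I(Z),1/64\}$$
lies in $[-6\omega_i,\omega_i]$.

Summing (3.9) over the intervals $I'_i$, and using $\sum_i\ell_{I'_i}=\ell$, we obtain for every outcome
$$\tilde f(R)\ge\ell(R)+\sum_i\psi_i(I'_i).\tag{4.9}$$
By (4.4) and $p_k\le64\gamma_k$,
$$\begin{aligned}
\mathbb E\,\psi_i(I'_i)&\ge\mathbb E\,\psi_i(I_i)-7\omega_i\cdot5\sum_{|k-i|\le2}64\gamma_k\\
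&\ge\mathbb E\,(s_{I_i}-\ell_{I_i})(R)-2560\,\omega_i\sum_{|k-i|\le2}\gamma_k.
\end{aligned}$$
Take expectations in (4.9). Since $\sum_i\ell_{I_i}=\ell$, it follows from (4.2), (4.8) and Lemma 4.1 that
$$\tilde f(R)\ge y(R)-2560\sum_kW_k\gamma_k\ge\min f-\frac{2\omega}K-\frac{25\omega}K\ge\tilde f(A)-\varepsilon\omega.$$
This proves (4.6). The last assertion of the theorem follows from (4.6) and $f^*(x)=x(A)-f(A)$. Q.E.D.

A *verifier* for $x\in\partial f(A)$ with tolerance $\eta$ is a procedure that knows $f$, $A$ and $x$, and evaluates an unknown submodular function $\tilde f$. It may be randomized and adaptive. It must accept with probability at least $2/3$ if $\tilde f=f$, and with probability at most $1/3$ if $x\notin\partial_\eta\tilde f(A)$. Theorem 4.3 gives the following one.

**A Verifier with Tolerance $\varepsilon\omega(f)$**

Step 1°: Draw $\lceil2^{17}h/\varepsilon\rceil$ sets independently from $\rho$.

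Step 2°: Accept if $\tilde f$ equals $f$ on all of them. Otherwise, reject.

This verifier is nonadaptive and always accepts $f$. If (4.6) fails, it accepts with probability at most $e^{-2}$.

The first two lower bounds below use the block sensitivity argument of Nisan [13].

**Theorem 4.4:**

(a) Let $2\le k\le n$. There is an integer-valued submodular function $f$ on $2^E$ with $0\le f\le k$ and $\omega(f)=k$ such that every verifier for $0\in\partial f(\emptyset)$ with tolerance less than $1$ needs at least $k/3$ evaluations. In particular, for $1/n\le\varepsilon<1/2$, tolerance $\varepsilon\omega(f)$ may require $(\lceil1/\varepsilon\rceil-1)/3$ evaluations.

(b) For every $\mathcal D$, every submodular $f$, every $x\in\partial f(A)$ and every tolerance, a verifier needs at least $h/3$ evaluations.

(c) In the situation of (b), a deterministic verifier needs at least $n$ evaluations.

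(Proof) Suppose that $k$ submodular functions must all be rejected, and that they differ from $f$ on pairwise disjoint families of sets. When run on $f$, a verifier must evaluate a member of each family with probability at least $1/3$. So it needs at least $k/3$ evaluations.

(a) Choose $S\subseteq E$ with $|S|=k$. For $e\in S$ put
$$f(X)=k\min\{1,|X|\}-|X\cap S|,\qquad f^e(X)=k\min\{1,|X-\{e\}|\}-|X\cap S|.$$
These functions are submodular, $0\le f\le k$, and $\omega(f)=k$ by Proposition 2.2. The function $f^e$ differs from $f$ only at $\{e\}$, where it equals $-1$. So the above argument applies. For the last assertion take $k=\lceil1/\varepsilon\rceil-1$.

For (b) and (c), note that a nonzero vector $m\in\mathbb R^E$ is not constant on $\mathcal D$. Hence $f+\Lambda m$ must be rejected for some real $\Lambda$ of suitable sign and large absolute value.

(b) Take a chain $e_1\prec\dots\prec e_h$. Put $m_j=\chi_{\{e_j\}}-\chi_{\{e_{j+1}\}}$ for $j<h$, and $m_h=\chi_{\{e_h\}}$. For $X\in\mathcal D$, we have $m_j(X)\ne0$ only if $X$ contains exactly $j$ elements of the chain. These $h$ families are disjoint.

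(c) If fewer than $n$ sets are evaluated when the verifier is run on $f$, some nonzero vector $m$ vanishes on all of them. The verifier then accepts $f+\Lambda m$ for every $\Lambda$. Q.E.D.

## 5. Submodular Programs

### 5.1 Unconstrained Minimization

A set $A$ minimizes $f$ exactly when $0\in\partial f(A)$. For integer-valued functions, Theorem 4.3 therefore checks exact optimality.

**Corollary 5.1:** Let $A$ minimize an integer-valued submodular function $f$ on $2^E$ with $|f|\le M$, where $M$ is a positive integer. There is a distribution $\rho$ such that $A$ minimizes every integer-valued submodular $\tilde f$ with $\rho(Z)\le2^{-18}/M$. Thus $O(M)$ evaluations suffice to check that $A$ is a minimizer, and this order is best possible for $2\le M\le n$.

(Proof) Apply Theorem 4.3 with $\varepsilon=1/(4M)$, so that $\varepsilon\omega(f)<1$. The lower bound is Theorem 4.4(a), in whose proof all functions are integer-valued. Q.E.D.

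In Fenchel's duality theorem the two functions can be checked separately, and both optimal solutions are retained.

**Theorem 5.2:** Let $f$ be submodular and $g$ supermodular on $\mathcal D$. Let $A$ and $x$ attain the minimum and the maximum in Proposition 2.6(a), and let $0<\varepsilon\le1$. There are distributions $\rho_1,\rho_2$ on $\mathcal D$ with the following property. If $\tilde f$ is submodular, $\tilde g$ is supermodular, and both $\rho_1(\tilde f\ne f)$ and $\rho_2(\tilde g\ne g)$ are at most $2^{-16}\varepsilon/h$, then
$$0\le\big(\tilde f(A)-\tilde g(A)\big)-\big(\tilde g^*(x)-\tilde f^*(x)\big)\le\varepsilon\big(\omega(f)+\omega(-g)\big).\tag{5.1}$$

(Proof) The definitions of the conjugates give
$$f(A)+f^*(x)\ge x(A)\ge g(A)+g^*(x).$$
The two ends are equal by Proposition 2.6(a). Hence $x\in\partial f(A)$ and $-x\in\partial(-g)(A)$. Applying Theorem 4.3 to each of these, we get
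$$0\le\tilde f(A)+\tilde f^*(x)-x(A)\le\varepsilon\omega(f),\qquad0\le x(A)-\tilde g(A)-\tilde g^*(x)\le\varepsilon\omega(-g).$$
The sum of these is (5.1). Q.E.D.

On a Boolean lattice, $O(1/\varepsilon)$ evaluations also check the whole parametric problem that underlies the minimization algorithm of [10, Section 5.1]. We first need a bound along a chain.

**Lemma 5.3:** Let $f$ be submodular on $2^E$, let $\mathcal C$ be a chain of subsets of $E$, and let $0<\varepsilon\le1$. There is a distribution $\rho$ such that every submodular $\tilde f$ with $\rho(Z)\le2^{-16}\varepsilon$ satisfies $|\tilde f(C)-f(C)|\le\varepsilon\omega(f)$ for all $C\in\mathcal C$.

(Proof) Extend $\mathcal C$ to a maximal chain $D_0\subset\dots\subset D_n$, and put $\theta=\varepsilon\omega(f)/16$. Start with $a_1=0$. Given $a_k$, let $b_k\ge a_k$ be the largest index for which $J_k=[D_{a_k},D_{b_k}]$ has $\omega_{J_k}(f)\le\theta$. Stop if $b_k=n$, and otherwise put $a_{k+1}=b_k+1$.

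For every $k$ but the last, $\omega_{[D_{a_k},D_{a_{k+1}}]}(f)>\theta$. By Proposition 2.1(b), there are at most $17/\varepsilon$ intervals $J_k$. Together they contain every $D_i$.

Let $\rho$ be the average of the distributions that Theorem 3.3 gives for the intervals $J_k$. If $\rho(Z)\le2^{-16}\varepsilon$, each of these assigns $Z$ a probability of at most $1/64$. By (3.4), $|\tilde f-f|\le16\theta$ on every $J_k$. Q.E.D.

**Theorem 5.4:** Let $f$ be submodular on $2^E$, let $w$ be a positive vector, and let $0<\varepsilon\le1$. There is a distribution $\rho$ such that every submodular $\tilde f$ with $\rho(Z)\le2^{-17}\varepsilon$ satisfies
$$|\tilde f^*(\alpha w)-f^*(\alpha w)|\le\varepsilon\omega(f)\qquad\text{for all real }\alpha.\tag{5.2}$$

(Proof) Take $\hat x$ and $T_\alpha$ from Proposition 2.6(c). Since $\hat x\le f$ with equality at $T_\alpha$,
$$f^*(\alpha w)=\alpha w(T_\alpha)-f(T_\alpha)=\max_B\,(\alpha w-\hat x)(B).$$
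Let $\rho$ be the average of the distribution of Theorem 4.3 for $\hat x\in\partial f(\emptyset)$ and that of Lemma 5.3 for the chain of the sets $T_\alpha$.

The first distribution gives $\tilde f(B)\ge\hat x(B)-\varepsilon\omega(f)$ for all $B$. Hence $\tilde f^*(\alpha w)\le f^*(\alpha w)+\varepsilon\omega(f)$. The second gives
$$\tilde f^*(\alpha w)\ge\alpha w(T_\alpha)-\tilde f(T_\alpha)\ge f^*(\alpha w)-\varepsilon\omega(f).$$
Q.E.D.

### 5.2 Constrained Minimization

Suppose that $f$ is defined on $2^E$ and is to be minimized over a sublattice $\mathcal D_0$. The height of the feasible region then plays no role, provided that infeasible sets may be evaluated.

**Theorem 5.5:** Let $f$ be submodular on $2^E$, let $A$ minimize $f$ over a sublattice $\mathcal D_0$ containing $\emptyset$, and let $0<\varepsilon\le1$. There is a distribution $\rho$ on $2^E$ such that every submodular $\tilde f$ on $2^E$ with $\rho(Z)\le2^{-16}\varepsilon$ satisfies
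$$\tilde f(A)\le\min\{\tilde f(B)\mid B\in\mathcal D_0\}+\varepsilon\omega(f).\tag{5.3}$$
On the other hand, if $\mathcal D_0$ is the lattice of ideals of a partial order on $E$ of height $h_0$, a verifier for (5.3) that evaluates only members of $\mathcal D_0$ needs at least $h_0/3$ evaluations.

(Proof) Take $x$ from Proposition 2.6(b), and apply Theorem 4.3 with $h=1$. For $B\in\mathcal D_0$,
$$\tilde f(B)-\tilde f(A)\ge x(B)-x(A)-\varepsilon\omega(f)\ge-\varepsilon\omega(f).$$
The second assertion is Theorem 4.4(b) for the restriction of $f$ to $\mathcal D_0$ and the subgradient $0$. The perturbations used in its proof are modular on all of $2^E$, so they are admissible here. Q.E.D.

## 6. Concluding Remarks

On a Boolean lattice, an approximate subgradient can be checked with a number of evaluations that depends only on the relative accuracy. Over a class of lattices of ideals this is possible exactly when the heights are bounded.

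Two restrictions are essential.

- The evaluations must be exact, or have a precision that grows with $n$. A modular function with independent random entries $\pm1/n$ is typically $O(n^{-1/2})$ at any fixed set, although its minimum is close to $-1/2$.
- The line in Theorem 5.4 cannot be replaced by all of $\mathbb R^E$. With $k=n$, the functions $f^e$ in the proof of Theorem 4.4(a) differ from $f$ at distinct single sets, yet each conjugate differs from $f^*$ by $\omega(f)$ at some point.

Two questions remain open. First, when both $h$ and $1/\varepsilon$ are large, we have not determined whether the factor $1/\varepsilon$ must multiply $h$. Second, our distribution comes from a fixed point theorem, and its support may be exponentially large. We make no claim about the time needed to construct it, and we do not know whether a support of polynomial size suffices.
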